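# A Short Proof of the Regret Bound for Contextual Information-Directed Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Contextual information-directed sampling (IDS) attains a $\sqrt n$ and an $n^{2/3}$ Bayesian regret bound simultaneously in contextual bandits with graph feedback (Hao, Lattimore and Qin, 2022). The existing proof analyzes two tuned mixture policies and imports a combinatorial lemma that rests on Turán's theorem. We give a short, self-contained proof that needs neither. Both rates follow from one first-order optimality condition and one Cauchy–Schwarz estimate. The only graph theory used is that, in a sample of vertices, the draws seen by no other draw form an independent set. The proof covers arbitrary priors and vertices without self-loops, and it sharpens the logarithmic factor.

## 1 Introduction

Information-directed sampling (Russo and Van Roy, 2018) explores by minimizing the ratio of squared regret to information gain. Its contextual version averages both quantities over the context distribution before taking the ratio.

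The main theorem of Hao, Lattimore and Qin (2022, Theorem 5.9), hereafter HLQ, bounds the regret of this algorithm under graph feedback by
$$\tilde O\Big(\min\big\{\sqrt{\beta Mn},\ (M/\vartheta)^{1/3}n^{2/3}\big\}\Big).$$
In this bound $n$ is the horizon, $M$ the number of contexts, $\beta$ the independence number and $\vartheta$ an explorability constant. We ask how little is needed to prove it.

**Contributions.**

- We prove the theorem in full, with an explicit constant (Theorem 5.5). The only outside facts used are Hoeffding's lemma, the Donsker–Varadhan inequality and basic properties of mutual information.
- We replace the usual lemma on directed feedback graphs by a sharper inequality, proved by a counting argument and a geometric series (Lemma 5.4).
- We remove forced exploration from the analysis. As a result, the bounds also hold when the information ratio has no offset.

Section 6 applies the same argument to sparse linear bandits. It is not needed for the main theorem.

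## 2 Related works

The information ratio, the entropy bound on total information, and the comparison of means through relative entropy are due to Russo and Van Roy (2016, 2018). Kirschner et al. (2020) proposed contextual IDS. Lattimore and György (2021) showed that minimizing the squared ratio also controls ratios with higher exponents, and HLQ adapt their argument.

Our Lemma 4.1 appears as an intermediate line in Appendix A.1 of HLQ, where its information term is immediately discarded. Keeping that term is what makes the tuned mixtures unnecessary.

**Graph feedback.** Liu et al. (2018) and Bubeck and Sellke (2020) analyze Thompson sampling by weighting actions with their observation probabilities. Lemma 5.3 is a symmetrized form of that estimate. The factor $p(1-p)$ for handling vertices without self-loops goes back to the adversarial analysis of Alon et al. (2015).

For directed graphs, the independence number usually enters through Lemma 5 of Alon et al. (2015), which HLQ cite, or through Lemma 1 of Kocák et al. (2014). The latter has an offset in the denominator, which we borrow, and it remains in use today (Zhang et al., 2026). Both proofs follow Alon et al. (2013): they round the weights, replace vertices by cliques, and apply an in-degree bound obtained by iterating Turán's theorem.

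We use a leave-one-out count instead. This device is classical in learning theory (Haussler et al., 1994), and it resembles the probabilistic proof of the Caro–Wei bound (Alon and Spencer, 2016). We are not aware of an earlier use of it for this inequality. Table 1 compares the two proofs.

*Table 1. Ingredients of the two proofs. The number of actions is $k$.*

| Step | HLQ | This paper |
|---|---|---|
| Graph inequality | imported (rounding, cliques, Turán) | a count and a geometric series |
| Comparison policies | two tuned mixtures | two unmodified policies |
| Regret versus information | one estimate for each rate | one estimate for both |
| Passage to IDS | two ratios and a transfer theorem | one first-order inequality |
| Factor multiplying $\beta$ | $\log(4k^2\sqrt n/\beta)$ | $\log(1+n)$ |

## 3 Problem Setting

There are $M$ contexts and a set $\mathcal A$ of $k\ge2$ actions. Context $m$ offers a nonempty set $\mathcal A^m\subseteq\mathcal A$. The vector of mean rewards $\theta\in[-R,R]^k$ is drawn from an arbitrary prior, where $R$ is the $R_{\max}$ of HLQ.

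In round $t$ a context $s_t\sim\xi$ is drawn independently of $\theta$, the noise and the past. The agent sees $s_t$, chooses $A_t\in\mathcal A^{s_t}$ and earns $Y_{t,A_t}$, where
$$Y_{t,a}=\theta_a+\eta_{t,a}.$$
Given $\theta$ and the history $\mathcal F_t$ before round $t$, each $\eta_{t,a}$ is centered and $1$-sub-Gaussian. Different coordinates may be dependent. A directed graph $\mathcal G$ on $\mathcal A$ determines the feedback: playing $a$ gives an observation $O_{t,a}$ that contains $Y_{t,b}$ for every edge $a\to b$.

Let $\pi^*(m)$ be the best action in $\mathcal A^m$, with ties broken by a fixed rule. The Bayesian regret is
$$\mathfrak{BR}(n)=\mathbb E\sum_{t=1}^n\big(\theta_{\pi^*(s_t)}-\theta_{A_t}\big).$$

**Notations.** We write $\mathbb P_t$, $\mathbb E_t$ and $\mathbb I_t$ for probability, expectation and mutual information under the posterior given $\mathcal F_t$. A *policy* $\pi$ assigns to each context $m$ a distribution $\pi(\cdot|m)$ on $\mathcal A^m$. Let $N^{\rm in}(b)=\{a:a\to b\}$ and $\sigma^2=R^2+1$. Let $H$ be the entropy of $\pi^*$. Since $\pi^*$ takes at most $k^M$ values, $H\le M\log k$.

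## 4 Contextual IDS

### 4.1 The algorithm

The one-step regret and information gain of a policy $\pi$ are
$$\Delta_t(\pi)=\sum_{m,a}\xi(m)\pi(a|m)\,\mathbb E_t[\theta_{\pi^*(m)}-\theta_a],\qquad I_t(\pi)=\sum_{m,a}\xi(m)\pi(a|m)\,\mathbb I_t(\pi^*;O_{t,a}).$$
Both are linear in $\pi$, and $0\le\Delta_t(\pi)\le2R$. Contextual IDS with offset $\alpha\ge0$ plays a policy $\pi_t$ that minimizes
$$\Psi_t(\pi)=\frac{(\Delta_t(\pi)-\alpha)_+^2}{I_t(\pi)},$$
where $0/0=0$ and $x/0=\infty$ for $x>0$. This is the $(\alpha,2)$-marginal information ratio of HLQ. We put
$$r_t=(\Delta_t(\pi_t)-\alpha)_+,\qquad g_t=I_t(\pi_t).$$

### 4.2 Generic bounds for contextual IDS

**Lemma 4.1 (First-order condition).** *Suppose that $r_t>0$ and that some policy has a finite ratio $\Psi_t$. Then $g_t>0$, and every policy $\pi$ satisfies*
$$r_t\big(g_t+I_t(\pi)\big)\le2g_t\big(\Delta_t(\pi)-\alpha\big).\tag{1}$$

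**Lemma 4.2 (Summing over rounds).** *We have $\mathbb E\sum_tg_t=\mathbb I(\pi^*;\mathcal F_{n+1})\le H$. For every $\lambda\ge1$,*
$$\mathfrak{BR}(n)\le n\alpha+n^{1-1/\lambda}\Big(\mathbb E\sum_{t=1}^nr_t^\lambda\Big)^{1/\lambda}.\tag{2}$$

Both lemmas are known, and Appendix A proves them in a few lines.

The two terms on the left of (1) have different uses. The first shows that $r_t$ is at most twice the regret of any policy. The second shows that IDS collects at least an $r_t/(4R)$ fraction of the information of any policy. We may apply these facts to two different policies, so we never need to build one policy that is both cheap and informative.

## 5 Contextual Bandits with Graph Feedback

**Definition 5.1 (Graph structure).** The *independence number* $\beta$ is the largest size of a vertex set with no edge, in either direction, between distinct members. The graph is *strongly observable* if every vertex without a self-loop receives an edge from every other vertex.

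**Definition 5.2 (Explorability constant).** Let
$$\vartheta=\max_\pi\ \min_{b\in\mathcal A}\ \mathbb P_{m\sim\xi,\,a\sim\pi(\cdot|m)}(a\to b),$$
and let $\mu$ be a policy attaining the maximum.

### 5.1 Two estimates

The first estimate bounds the regret of Thompson sampling by the information gain of an arbitrary action distribution.

**Lemma 5.3 (Regret versus information).** *Fix a round $t$ and a context $m$. Let $p_b=\mathbb P_t(\pi^*(m)=b)$ and $\delta_m=\sum_bp_b\,\mathbb E_t[\theta_{\pi^*(m)}-\theta_b]$. For every distribution $q$ on $\mathcal A$ and every $\varepsilon>0$,*
$$\delta_m^2\le8\sigma^2\Big(\sum_aq_a\,\mathbb I_t(\pi^*;O_{t,a})+\varepsilon\Big)\sum_b\frac{p_b(1-p_b)}{q(N^{\rm in}(b))+\varepsilon}.$$

Appendix B.1 proves this by applying Cauchy–Schwarz to two independent posterior draws. When $q$ is the action distribution of $\mu$, the last sum is at most $1/\vartheta$. When $q=p$, the next lemma bounds it.

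**Lemma 5.4 (Graph inequality).** *If $\mathcal G$ is strongly observable, then for every distribution $p$ on $\mathcal A$ and every $\varepsilon>0$,*
$$\sum_b\frac{p_b(1-p_b)}{p(N^{\rm in}(b))+\varepsilon}\le\beta\log\Big(1+\frac1\varepsilon\Big).$$

The proof, in Appendix B.2, counts the draws in a sample from $p$ that no other draw sees.

### 5.2 Upper bound for contextual IDS

Inserting these estimates into (1) gives the main theorem. The calculation is in Appendix B.3.

**Theorem 5.5 (Regret bound under graph feedback).** *Run contextual IDS with any offset $\alpha\ge0$. If $\mathcal G$ is strongly observable, then*
$$\mathfrak{BR}(n)\le n\alpha+\sqrt{8\sigma^2\beta\log(1+n)\,n\,(H+4)}.\tag{3}$$
*For any graph with $\vartheta>0$,*
$$\mathfrak{BR}(n)\le n\alpha+\big(128\,\sigma^2RH/\vartheta\big)^{1/3}n^{2/3}.\tag{4}$$
*In particular, if $\mathcal G$ is strongly observable, $R\ge1$ and $\alpha\le2R/\sqrt n$, then*
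$$\mathfrak{BR}(n)\le17R\min\left\{\Big(\frac{2M\log k}{\vartheta}\Big)^{1/3}n^{2/3},\ \sqrt{\beta\log\Big(\frac{4k^2\sqrt n}{\beta}\Big)\,nM\log k}\right\}.\tag{5}$$

With $\alpha=2R/\sqrt n$, inequality (5) is Theorem 5.9 of HLQ with $C=17$.

**Remark 5.6 (The normalization $R\ge1$).** Bounds (3) and (4) hold for every $R>0$. The form (5) needs $R$ to be bounded away from zero, which HLQ use implicitly when they absorb $\sqrt{R^2+1}$ into $CR$.

To see that this is necessary, take one context, two arms with only self-loops, and standard Gaussian noise. Let $\theta$ be uniform on $\{(R,0),(0,R)\}$ with $R=n^{-1/2}$. The two laws of the history have relative entropy at most $1/2$. By Pinsker's inequality, any algorithm errs in each round with probability at least $1/4$. Its regret is therefore at least $\sqrt n/4$, while the right side of (5) is $O(\sqrt{\log n})$.

**Remark 5.7 (Dependent rewards and missing self-loops).** The proof in HLQ adds the information gains of different coordinates by treating them as independent, which can fail under a correlated prior. It also counts every vertex as observing itself. Our proof uses neither step.

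## 6 Sparse Linear Contextual Bandits

Now let the mean reward be $\phi(m,a)^\top\theta\in[-R,R]$, where $\theta\in\mathbb R^d$ is $s$-sparse and $\|\theta\|_2\le1$. Only the reward of the chosen action is observed. Define $\pi^*$, $\Delta_t$ and $I_t$ from these rewards and observations. Let $C_{\min}$ be the maximum over policies of the smallest eigenvalue of $\mathbb E_{m,a}[\phi(m,a)\phi(m,a)^\top]$.

In this section we assume $\|\phi(m,a)\|_\infty\le1$ and independent standard Gaussian noise. These two assumptions are not written in the corresponding Theorem 6.6 of HLQ.

**Theorem 6.1 (Regret bound for sparse linear bandits).** *Suppose that $\phi(m,\pi^*(m))$ is almost surely $s$-sparse for every $m$. Put $\Gamma=s\log(14d\sqrt n/s)$. Then contextual IDS with $\alpha=0$ satisfies*
$$\mathfrak{BR}(n)\le\min\Big\{\sqrt{2\sigma^2dn\Gamma},\ \big(32\sigma^2Rs\Gamma/C_{\min}\big)^{1/3}n^{2/3}\Big\}.$$

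Appendix C gives the proof. For constant $R$, the first term is the rate of HLQ, and the second has $s^{2/3}$ in place of their $s$. Schwartz et al. (2025) obtain this power of $s$ without contexts for an optimistic variant of IDS.

## 7 Discussion and Future Work

The first-order condition lets IDS be compared with Thompson sampling and with an exploratory policy separately. This gives both regret rates once the graph inequality is available.

Lemma 5.4 is tight for $\beta=1$. Take edges $a\to b$ for all $a\le b$ and uniform $p$. The left side then tends to $\int_0^1(x+\varepsilon)^{-1}dx=\log(1+1/\varepsilon)$ as $k\to\infty$. Removing the logarithm from (3) would therefore need a different argument. We do not address the question, raised by HLQ, of the optimal dependence on $M$.

## Appendix A. General Results

Within a fixed round we drop the index $t$ from $r_t$, $g_t$, $\Delta_t$ and $I_t$.

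### A.1 Proof of Lemma 4.1

The minimal ratio $r^2/g$ is finite and $r>0$, so $g>0$. For $x\in[0,1]$, the policy $(1-x)\pi_t+x\pi$ has ratio at least $r^2/g$. Hence
$$r^2\big(g+x(I(\pi)-g)\big)\le g\big(r+x(\Delta(\pi)-\alpha-r)\big)^2.$$
The two sides agree at $x=0$. Comparing their derivatives there gives $r^2(I(\pi)-g)\le2gr(\Delta(\pi)-\alpha-r)$. Divide by $r$ and rearrange. ∎

### A.2 Proof of Lemma 4.2

Given $\mathcal F_t$, the pair $(s_t,A_t)$ is independent of $\theta$ and the current noise. Thus $g_t=\mathbb I_t(\pi^*;(s_t,A_t,O_{t,A_t}))$, and the chain rule gives $\mathbb E\sum_tg_t=\mathbb I(\pi^*;\mathcal F_{n+1})\le H$. Also,
$$\mathfrak{BR}(n)=\mathbb E\sum_t\Delta_t(\pi_t)\le n\alpha+\mathbb E\sum_tr_t,$$
and (2) follows from Jensen's inequality. ∎

## Appendix B. Contextual Bandits with Graph Feedback

### B.1 Proof of Lemma 5.3

All laws and expectations in this proof are under $\mathbb P_t$. Define
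$$Z=\mathbb E[\theta\mid\pi^*]-\mathbb E[\theta],\qquad D_a=D_{\rm KL}\big(\mathbb P_{O_{t,a}|\pi^*}\,\big\|\,\mathbb P_{O_{t,a}}\big),\qquad w_b=q(N^{\rm in}(b)).$$
Both $Z$ and $D_a$ are functions of $\pi^*$, and $\mathbb E[D_a]=\mathbb I_t(\pi^*;O_{t,a})$. Put $J=\sum_aq_a\mathbb E[D_a]$.

**Step 1: Information.** By Hoeffding's lemma, $\theta_b-\mathbb E\theta_b$ is $R$-sub-Gaussian, so $Y_{t,b}-\mathbb E\theta_b$ is $\sigma$-sub-Gaussian. If $a\to b$, this variable is a function of $O_{t,a}$. The Donsker–Varadhan inequality $\mathbb E_Qf\le D_{\rm KL}(Q\|P)+\log\mathbb E_Pe^f$ then gives $xZ_b\le D_a+x^2\sigma^2/2$ for all real $x$. Taking $x=Z_b/\sigma^2$,
$$Z_b^2\le2\sigma^2D_a\qquad\text{whenever }a\to b.\tag{6}$$
It follows that $w_bZ_b^2\le2\sigma^2\sum_aq_aD_a$ for every $b$, and therefore
$$\mathbb E\max_bw_bZ_b^2\le2\sigma^2J.\tag{7}$$

**Step 2: Regret.** Let $B=\pi^*(m)$, so that $\delta_m=\mathbb E[Z_B]$. Let $(B',Z')$ be an independent copy of $(B,Z)$. Then $\mathbb E[Z'_B]=0$, because $Z'$ is centered and independent of $B$. Exchanging the two copies shows that $\mathbb E[(Z_B-Z'_B)\mathbf 1\{B=B'\}]=0$. Hence
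$$\delta_m=\mathbb E\big[(Z_B-Z'_B)\mathbf 1\{B\ne B'\}\big],$$
and by Cauchy–Schwarz,
$$\delta_m^2\le\mathbb E\big[(w_B+\varepsilon)(Z_B-Z'_B)^2\big]\ \mathbb E\Big[\frac{\mathbf 1\{B\ne B'\}}{w_B+\varepsilon}\Big].$$
The second factor equals $\sum_bp_b(1-p_b)/(w_b+\varepsilon)$. In the first factor, $(Z_B-Z'_B)^2$ is at most $2Z_B^2+2(Z'_B)^2$ and also at most $4R^2$. By (7), this factor is at most $8\sigma^2J+4R^2\varepsilon\le8\sigma^2(J+\varepsilon)$. ∎

### B.2 Proof of Lemma 5.4

Say that $a$ *sees* $b$ if $a\to b$ or $a=b$. Let $v_b$ be the $p$-mass of the vertices that see $b$. Then
$$\frac{1-p_b}{p(N^{\rm in}(b))+\varepsilon}\le\frac1{v_b+\varepsilon}.\tag{8}$$
Indeed, if $b$ has a self-loop, the denominators are equal. Otherwise strong observability gives $p(N^{\rm in}(b))=1-p_b$ and $v_b=1$, and (8) holds because $x/(x+\varepsilon)$ is increasing.

Draw $j$ vertices independently from $p$, and keep each draw that is seen by none of the other $j-1$ draws. The kept draws are distinct vertices with no edge between them in either direction, so there are at most $\beta$ of them. Taking expectations,
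$$j\sum_bp_b(1-v_b)^{j-1}\le\beta\qquad\text{for all }j\ge1.$$
Expanding in a geometric series,
$$\sum_b\frac{p_b}{v_b+\varepsilon}=\sum_{j\ge1}\frac{\sum_bp_b(1-v_b)^{j-1}}{(1+\varepsilon)^j}\le\sum_{j\ge1}\frac{\beta}{j(1+\varepsilon)^j}=\beta\log\Big(1+\frac1\varepsilon\Big).$$
Together with (8), this proves the lemma. ∎

### B.3 Proof of Theorem 5.5

Fix a round. Let $\tau(b|m)=\mathbb P_t(\pi^*(m)=b)$ be the Thompson sampling policy, and put $u=\Delta(\tau)$ and $h=I(\tau)$. By Jensen's inequality, $u^2\le\sum_m\xi(m)\delta_m^2$. The bounds on $r$ below are trivial when $r=0$, so assume $r>0$.

**Step 1: The $\sqrt n$ rate.** In each context, apply Lemma 5.3 with $q=p$ and then Lemma 5.4. Averaging over contexts gives
$$u^2\le K(h+\varepsilon),\qquad K=8\sigma^2\beta\log(1+1/\varepsilon).$$
If $h=0$, letting $\varepsilon\to0$ shows that $u=0$. So $\tau$ always has a finite ratio, and Lemma 4.1 applies. By (1) with $\pi=\tau$ and the inequality $4gh\le(g+h)^2$,
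$$r^2\le\frac{4g^2u^2}{(g+h)^2}\le\frac{4g^2K(h+\varepsilon)}{(g+h)^2}\le K(g+4\varepsilon).$$
Take $\varepsilon=1/n$. Lemma 4.2 with $\lambda=2$ gives (3).

**Step 2: The $n^{2/3}$ rate.** In each context, apply Lemma 5.3 with $q=\sum_{m'}\xi(m')\mu(\cdot|m')$. Since $q(N^{\rm in}(b))\ge\vartheta$ for every $b$, letting $\varepsilon\to0$ gives
$$u^2\le8\sigma^2I(\mu)/\vartheta.$$
In particular, $\mu$ or $\tau$ has a finite ratio. Inequality (1) gives $r\le2u$ when $\pi=\tau$, and $rI(\mu)\le4Rg$ when $\pi=\mu$. Therefore
$$r^3\le4u^2r\le\frac{32\sigma^2}{\vartheta}\,rI(\mu)\le\frac{128\sigma^2R}{\vartheta}\,g.\tag{9}$$
Lemma 4.2 with $\lambda=3$ gives (4).

**Step 3: Constants.** Let $R\ge1$ and $L=\log(4k^2\sqrt n/\beta)$. Since $\beta\le k$ and $k\ge2$, we have $L\ge\log(8\sqrt n)$. Hence
$$\sigma^2\le2R^2,\qquad\log(1+n)\le2L,\qquad H+4\le7M\log k.$$
The last term of (3) is then at most $15R\sqrt{\beta LnM\log k}$. The last term of (4) is at most $6R(2M\log k/\vartheta)^{1/3}n^{2/3}$. Finally, $n\alpha\le2R\sqrt n$, and both entries of the minimum in (5) are at least $\sqrt n$. This proves (5), with the first entry read as $\infty$ when $\vartheta=0$. ∎

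## Appendix C. Sparse Linear Contextual Bandits

### C.1 Proof of Theorem 6.1

Lemmas 4.1 and 4.2 hold with the same proofs. The one-round estimates below follow Russo and Van Roy (2016) and Hao et al. (2021). The covering argument is that of Yang and Barron (1999).

**Step 1: One round.** Define $Z$, $\tau$, $u$ and $h$ as before. The proof of (6) shows that the information gain of action $a$ in context $m$ is at least $\mathbb E_t[(\phi(m,a)^\top Z)^2]/(2\sigma^2)$.

Fix $m$, and put $X=\phi(m,\pi^*(m))$ and $V=\mathbb E_t[XX^\top]$, with pseudoinverse $V^+$. The regret of $\tau$ in this context is $\delta_m=\mathbb E_t[X^\top Z]$. Since $X$ lies in the range of $V$ almost surely, Cauchy–Schwarz gives
$$\delta_m^2\le\mathbb E_t[X^\top V^+X]\,\mathbb E_t[Z^\top VZ]\le d\sum_a\tau(a|m)\,\mathbb E_t[(\phi(m,a)^\top Z)^2].$$
Averaging over contexts gives $u^2\le2\sigma^2dh$. So $\tau$ has a finite ratio, and $r^2\le2\sigma^2dg$.

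Suppose $C_{\min}>0$, and let $\mu$ attain it. Since $\|X\|_2^2\le s$,
$$u^2\le s\,\mathbb E_t\|Z\|_2^2\le2\sigma^2s\,I(\mu)/C_{\min}.$$
As in (9), it follows that $r^3\le32\sigma^2Rs\,g/C_{\min}$.

**Step 2: Total information.** For each support of size $s$, take an $n^{-1/2}$-net of the unit ball on that support with at most $(3\sqrt n)^s$ points. The union $\mathcal N$ of these nets has at most $(3ed\sqrt n/s)^s$ points.

Let $P_\theta$ be the law of the history under parameter $\theta$. Each admissible $\theta$ has a point $\theta'\in\mathcal N$ with $\|\theta-\theta'\|_1\le\sqrt{s/n}$. Their mean rewards differ by at most $\sqrt{s/n}$, so $D_{\rm KL}(P_\theta\|P_{\theta'})\le s/2$. With $Q=|\mathcal N|^{-1}\sum_{\theta'\in\mathcal N}P_{\theta'}$,
$$\mathbb E\sum_tg_t\le\mathbb I(\theta;\mathcal F_{n+1})\le\mathbb E\,D_{\rm KL}(P_\theta\|Q)\le\log|\mathcal N|+s/2\le\Gamma.$$
Apply (2) with $\lambda=2$ and $\lambda=3$. ∎
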